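# A Golden Ratio Barrier for Acceleration Driven Clause Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Acceleration Driven Clause Learning* (ADCL) analyzes linear Constrained Horn Clauses by learning clauses that simulate many resolution sequences at once. We ask how many. Even with exact and arbitrarily nested acceleration, a learned clause stands for fewer than $\gamma^{2n}\approx 2.618^n$ sequences of length $n$, where $\gamma$ is the golden ratio. We determine the optimal base for each nesting depth. For deterministic problems in which all derivations of an atom have the same length, ADCL can prove satisfiability only if the derivable atoms have growth rate below $\gamma^2$, and this threshold is sharp. We deduce a dichotomy for control-flow graphs of conjunctive rules. If each strongly connected component has at most two independent cycles, then a suitable strategy always terminates, and every unsatisfiable problem can be refuted in constantly many steps. For every other graph, some satisfiable problem defeats all strategies, and counterexamples of length $n$ require $\Theta(n/\log n)$ steps in the worst case.

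## 1 Introduction

Loop acceleration replaces a recursive clause by its transitive closure. The ADCL calculus of Frohn and Giesl [1] does this during resolution, and it may accelerate sequences that already contain learned clauses. Thus, each learned clause stands for a regular language of sequences of original clauses.

In [1], these languages are used to check redundancy, and to show that ADCL diverges on an encoding of the Thue–Morse sequence. That argument exhibits runs which acceleration misses, but they are very special, as they contain no immediate repetition. It leaves open whether learned clauses can capture the bulk of a system's runs. In this paper, we determine *how large the language of a learned clause can be*.

**Example 1.** For $N\in\mathbb Z$, let $\Phi_N$ consist of the fact $\top\Rightarrow \mathsf F(0)$, the query $\mathsf F(N)\Rightarrow\bot$, and the rules

$$a:\ \mathsf F(X)\Rightarrow \mathsf F(3X+1),\qquad b:\ \mathsf F(X)\Rightarrow \mathsf F(3X+2),\qquad c:\ \mathsf F(X)\Rightarrow \mathsf F(3X+3).$$

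Each natural number is reached by exactly one word over $\{a,b,c\}$, its base-3 representation with digits $1,2,3$. So $\Phi_{-1}$ is satisfiable. Without the rule $c$, ADCL can prove this after learning $a^+$, $b^+$, and $(a^+b^+)^+$. With $c$, no strategy can, because $3$ exceeds

$$\gamma^2=2.618\ldots,\qquad\text{where }\gamma=\tfrac{1+\sqrt5}{2}.$$

For the same reason, refuting $\Phi_N$ takes $\Omega(n/\log n)$ steps for almost all $N$ with $n$ digits.

The constant $\gamma^2$ does not depend on the theory, the strategy, or the number of rules, and three rules suffice to approach it. It also leads to a complete classification of control-flow graphs: in the worst case, acceleration either reduces counterexamples to constant size, or it saves just a logarithmic factor. As in [1], we assume oracles for exact acceleration, redundancy, and satisfiability of constraints. So our lower bounds cannot be overcome by better acceleration techniques.

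Sect. 2 recalls ADCL. Sect. 3 establishes the barrier, and Sect. 4 classifies control-flow graphs. Sect. 5 discusses related work. Proofs that are sketched or omitted in the text are given in full in the appendix.

## 2 Preliminaries

**Constrained Horn Clauses.** A *problem* $\Phi$ is a finite set of *facts* $\psi\Rightarrow\mathsf G(\vec Y)$, *rules* $\mathsf F(\vec X)\land\psi\Rightarrow\mathsf G(\vec Y)$, and *queries* $\mathsf F(\vec X)\land\psi\Rightarrow\bot$. ADCL splits each clause into finitely many conjunctive clauses, its syntactic implicants. We assume that this has been done, so all *original* clauses are conjunctive.

We identify a clause with the set of its ground instances, viewed as a binary relation on ground atoms, $\top$, and $\bot$. A sequence of clauses then denotes the composition of its elements. It is

- *satisfiable* if this relation is non-empty, and
- *recursive* if it leads from a predicate to the same predicate.

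It *derives* $\alpha$ if it relates $\top$ to $\alpha$, and it is a *refutation* if it derives $\bot$. We write $\sqsubseteq$ and $\sqsubset$ for inclusion and strict inclusion of relations. For recursive $\sigma$, the clause $\mathsf{accel}(\sigma)$ denotes the transitive closure of $\sigma$.

**ADCL.** A *state* consists of a set $\Pi\supseteq\Phi$ of clauses, a *trace* $\varphi_1\cdots\varphi_k$, and blocking sets $B_0,\dots,B_k$. Initially, $\Pi=\Phi$, $k=0$, and $B_0=\varnothing$. A clause $\varphi$ is *blocked* if $\varphi\sqsubseteq\pi$ for some $\pi\in B_k$. It is *active* if it is not blocked and $\varphi_1\cdots\varphi_k\varphi$ is satisfiable. To *pop* means to remove $\varphi_k$ and $B_k$, and to add $\varphi_k$ to $B_{k-1}$. The rules of [1] are:

- **Step** appends an active clause of $\Pi$, with an empty blocking set.
- **Accelerate** replaces a recursive suffix $\sigma$ of the trace by $\varphi=\mathsf{accel}(\sigma)$, replaces the last $|\sigma|$ blocking sets by $\{\varphi\}$, and adds $\varphi$ to $\Pi$.
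- **Covered** pops if the trace has a suffix $\sigma$ such that, for some $\pi\in\Pi$, either $\sigma\sqsubset\pi$, or $\sigma\sqsubseteq\pi$ and $|\sigma|>1$.
- **Backtrack** pops if all rules and queries are inactive and $\varphi_k$ is not a query.
- **Refute** yields $\mathsf{unsat}$ if the trace is a refutation.
- **Prove** yields $\mathsf{sat}$ if the trace is empty and all facts are inactive.

ADCL is sound [1]. The *length* of an ADCL derivation is its number of rule applications, including those needed to learn clauses. Unless stated otherwise, any strategy is allowed.

**Languages.** A *plus-language* is built from single letters by concatenation and Kleene plus. It has *depth* at most $d$ if it has such an expression in which at most $d$ pluses are nested. All words of a plus-language have the same first letter and the same last letter. Erasing some letters of the alphabet turns a plus-language into a plus-language or $\{\varepsilon\}$.

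Following [1], let $\mathcal L(\varphi)=\{\varphi\}$ for original clauses, $\mathcal L(\sigma\tau)=\mathcal L(\sigma)\mathcal L(\tau)$, and $\mathcal L(\mathsf{accel}(\sigma))=\mathcal L(\sigma)^+$. Clauses learned in different steps count as different objects. So $\mathcal L(\sigma)$ is a plus-language for each non-empty $\sigma$. By induction, the relation $\sigma$ is the union of the relations $w\in\mathcal L(\sigma)$.

## 3 The Golden Ratio Barrier

Sect. 3.1 bounds the size of plus-languages. Sect. 3.2 and 3.3 apply the bounds to proofs of $\mathsf{sat}$ and $\mathsf{unsat}$.

### 3.1 The Size of Learned Clauses

If a language $L$ has $\ell_n$ words of length $n$, its *growth* is $\limsup\ell_n^{1/n}$. Its *mass* at $\lambda$ is $M(L)=\sum_{w\in L}\lambda^{-|w|}$. Finite mass implies growth at most $\lambda$, and infinite mass implies growth at least $\lambda$. For $t>1$, we have

$$M(LL')\le M(L)\,M(L'),\qquad\qquad M(L)\le \frac1t\ \Longrightarrow\ M(L^+)\le\frac1{t-1}.\tag{1}$$

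These estimates are exact if factorizations are unique. They remain valid if different letters have different weights.

**Theorem 2 (Barrier).** *Every plus-language $L$ satisfies $\sum_{w\in L}\gamma^{-2|w|}\le 1/\gamma$. In particular, $L$ has fewer than $\gamma^{2n}$ words of length $n$.*

*Proof.* We use induction on the expression, with $\lambda=\gamma^2$. A letter has mass $1/\gamma^2$, and a concatenation has mass at most $1/\gamma^2$ by induction. As $(K^+)^+=K^+$, the remaining case is $L=K^+$ where $K$ is a letter or a concatenation. Then (1) gives $M(L)\le 1/(\gamma^2-1)=1/\gamma$. ∎

The bound can only be approached by deeper and deeper nesting. Let

$$\lambda_1=1,\qquad \lambda_{d+1}=1+\sqrt{\lambda_d}.$$

The sequence $1,\ 2,\ 2.414\ldots,\ 2.553\ldots,\ 2.598\ldots$ increases strictly to $\gamma^2$.

**Theorem 3 (Nesting Depth).** *Let $d\ge1$. Every plus-language of depth at most $d$ has growth at most $\lambda_d$. On the problem $\Phi_{-1}$, ADCL can learn a clause whose language has depth at most $d$ and growth exactly $\lambda_d$.*

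*Proof (Sketch).* By (1), each level of nesting changes the reciprocal mass at best from $t$ to $t^2-1$. Equality holds for a complete binary tree of pluses whose leaves are labeled so that every word has a unique parse. Three letters suffice for such a labeling. ∎

### 3.2 Proving Satisfiability

To apply these bounds, we need that a proof of $\mathsf{sat}$ accounts for every derivable atom.

**Lemma 4 (Coverage).** *If an ADCL derivation for $\Phi$ ends in $\mathsf{sat}$, then each atom that is derivable from $\Phi$ is derived by a trace occurring in that derivation.*

We call $\Phi$ *deterministic* if each original clause is a partial function. In particular, each fact derives at most one atom. We call $\Phi$ *graded* if any two sequences of original clauses that derive the same atom have equal length. This holds, e.g., if the predicates carry a step counter. The *growth* of $\Phi$ is $\limsup r_n^{1/n}$, where $r_n$ is the number of atoms derived by sequences of $n$ original clauses.

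**Theorem 5 (Threshold).**

1. *Let $\Phi$ be deterministic and graded. If ADCL derives $\mathsf{sat}$ using learned clauses of depth at most $d$, where $d\geq 1$, then $\Phi$ has growth at most $\lambda_d<\gamma^2$.*
2. *For every $\lambda<\gamma^2$, there is a deterministic, graded problem over linear integer arithmetic, with three rules and growth at least $\lambda$, for which ADCL can derive $\mathsf{sat}$.*

*Proof (Sketch).* Part 1 combines Lemma 4 and Theorem 3. For part 2, we restrict Example 1 to the words that start with $a$, avoid $ac$, and switch between $b$ and $c$ only boundedly often before the next $a$. ∎

The problem $\Phi_{-1}$ is deterministic and graded, and it has growth 3. So ADCL cannot prove its satisfiability.

### 3.3 Proving Unsatisfiability

The main purpose of ADCL is to find long counterexamples quickly. Theorem 2 limits this as well, because its bound does not depend on the size of the expression.

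**Theorem 6 (Typical Counterexamples).** *Let $N$ be chosen uniformly among the $3^n$ numbers that are reached by words of length $n$ in Example 1. For large $n$, with probability at least $1-e^{-n/100}$, every ADCL derivation of $\mathsf{unsat}$ for $\Phi_N$ has more than $n/(8\ln n)$ steps.*

*Proof (Sketch).* Short derivations produce few different languages, and each of them contains at most a fraction $(\gamma^2/3)^n$ of the words. ∎

## 4 A Dichotomy for Control-Flow Graphs

The *graph* of $\Phi$ has the predicates as vertices and one edge for each original, conjunctive rule. A strongly connected component with $v$ vertices and $e$ edges has *cyclomatic number* $e-v+1$. Let $\mu(G)$ be the largest cyclomatic number of a component of $G$.

So $\mu(G)\le1$ means that $G$ is flat. The value $\mu(G)=2$ also allows a loop with two paths through its body, or a loop with one inner loop.

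Let $T_G(n)$ be the worst-case length of a shortest ADCL derivation of $\mathsf{unsat}$. Here, the worst case ranges over all problems with graph $G$ that have a refutation of at most $n$ original clauses.

**Theorem 7 (Dichotomy).** *Let $G$ be a finite directed multigraph with vertex set $V$.*

1. *If $\mu(G)\le2$, then every problem with graph $G$ has an ADCL derivation of $\mathsf{sat}$ or $\mathsf{unsat}$ that learns at most three clauses per component. Moreover, $T_G(n)=O(|V|)$, independently of $n$.*
2. *If $\mu(G)\ge3$, then some satisfiable problem with graph $G$ has no ADCL derivation of $\mathsf{sat}$. Moreover, $T_G(n)=\Theta(n/\log n)$, with constants depending on $G$. Both negative statements hold already for unary predicates over linear integer arithmetic.*

*Proof (Sketch).* A component with cyclomatic number 2 consists of two cycles $a,b$ through a common vertex. It suffices to learn $a^+$, $b^+$, and $(a^+b^+)^+$.

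A third cycle can be attached in seven ways. In six of them, the walks project to a language of growth at least $1+\sqrt3>\gamma^2$, so Theorem 2 applies. The seventh is a triply nested loop, which needs a refinement of Theorem 2 (Lemma 12). The upper bound $O(n/\log n)$ uses learned clauses as a dictionary of short closed walks. ∎

The strategy behind part 1 omits accelerations that it does not need. In contrast, the *reasonable* strategies of [1] have the following properties:

- Traces start with facts.
- Step is not used if the trace has a recursive suffix whose acceleration is non-redundant, i.e., not contained in a clause of $\Pi$.
- Only the shortest such suffix is accelerated.
- Covered is mandatory in certain situations.

We call a reasonable strategy *eager* if it uses Covered whenever possible. A problem is *single-entry* if, for each component, all facts and rules that enter the component have the same head predicate.

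**Theorem 8 (Termination).** *If a single-entry problem has a graph $G$ with $\mu(G)\le2$, then every derivation with an eager strategy is finite.*

*Proof (Sketch).* The languages learned at an entry predicate are upward closures of single words with respect to a well-quasi-order. So only finitely many of them are non-redundant. ∎

Every problem can be made single-entry without changing $\mu$, by copying each component once for each of its entry predicates.

## 5 Related Work and Conclusion

We showed that $\gamma^2$ is the exact limit for the growth of learned clauses. We also showed that the worst-case power of ADCL on a control-flow graph depends only on whether some component has three independent cycles.

**Related Work.** The closest result is the non-termination theorem of Frohn and Giesl [1], from which we take the mapping $\mathcal L$ and the idea of erasing letters. They observe that a plus-language has at most one square-free word, and apply this to clauses that compute the Thue–Morse sequence. They give no bounds on the size of learned languages or the length of derivations. Square-free walks in digraphs were studied by Currie [2]. Our proofs do not use square-free words.

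Acceleration of flat systems is classical [3]. The techniques of [4, 5] prove safety by using acceleration to obtain a finite diameter. By Theorem 2, no finite set of learned clauses makes the diameter of $\Phi_{-1}$ finite. Transitive Relation Learning [6] is not subject to the barrier, as its learned relations may over-approximate.

The constant $\gamma^2$ has appeared in work on tandem duplication. Farnoud, Schwartz, and Bruck [7, Thm. 4] obtain a *lower* bound on duplication capacity from the plus-languages $(a_k^+(\cdots(a_2^+a_1^+)^+\cdots)^+)^+$. Their growth tends to $\gamma^2$ as the alphabet grows. Theorem 2 shows that no plus-language does better, and our construction for Theorem 5(2) is a mirrored three-letter variant of theirs. Jain, Farnoud, and Bruck [8] show that duplications of length at most 3 generate a language of growth exactly $\gamma^2$ from $012$. By Theorem 3, that language is not a finite union of plus-languages.

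The dictionary argument for Theorem 7 is in the spirit of Ziv and Lempel [9]. The proof of Theorem 8 is related to the well-quasi-order used by Bovet and Varricchio for binary copying systems [10].

**Conclusion.** The barrier arises because an accelerated loop must run at least once. With Kleene star, we have $(a^*b^*c^*)^*=\{a,b,c\}^*$, and every regular language is a finite union of union-free languages (see [11]). So allowing zero iterations in *inner* loops removes the barrier, at the price of harder acceleration problems. We leave open whether Theorem 8 holds without the single-entry assumption, and whether Theorem 6 extends to strongly biased branching probabilities.

## References

1. F. Frohn, J. Giesl. ADCL: Acceleration Driven Clause Learning for Constrained Horn Clauses. SAS 2023. arXiv:2303.01827.
2. J. D. Currie. *Non-repetitive Walks in Graphs and Digraphs.* PhD thesis, University of Calgary, 1987.
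3. S. Bardin, A. Finkel, J. Leroux, P. Schnoebelen. Flat acceleration in symbolic model checking. ATVA 2005.
4. D. Kroening, M. Lewis, G. Weissenbacher. Proving safety with trace automata and bounded model checking. arXiv:1410.5764.
5. F. Frohn, J. Giesl. Integrating loop acceleration into bounded model checking. arXiv:2401.09973.
6. F. Frohn, J. Giesl. Infinite state model checking by learning transitive relations. arXiv:2502.04761.
7. F. Farnoud, M. Schwartz, J. Bruck. The capacity of string-replication systems. arXiv:1401.4634.
8. S. Jain, F. Farnoud, J. Bruck. Capacity and expressiveness of genomic tandem duplication. arXiv:1509.06029.
9. J. Ziv, A. Lempel. Compression of individual sequences via variable-rate coding. IEEE Trans. Inf. Theory 24, 1978.
10. D. P. Bovet, S. Varricchio. On the regularity of languages on a binary alphabet generated by copying systems. Inf. Process. Lett. 44, 1992.
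11. S. Afonin, D. Golomazov. Minimal union-free decompositions of regular languages. LATA 2009.
12. J. Bang-Jensen, G. Gutin. *Digraphs: Theory, Algorithms and Applications.* Springer, 2nd ed., 2009.
13. G. Higman. Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) 2, 1952.

## A Auxiliary Lemmas

An *item* is a letter or a *plus-item* $K^+$. Every expression is a concatenation of items. As $(K^+)^+=K^+$, we assume that the *body* $K$ of a plus-item is never a single plus-item.

**Lemma 9 (Finite Search).** *A derivation with bounded trace length and finitely many Accelerate steps is finite.*

*Proof.* Suppose that it is infinite. From some point on, $\Pi$ is fixed and every popped clause was added by Step. Such a clause is not yet in the blocking set that receives it. So every further step increases $(|B_0|,\dots,|B_k|)$ lexicographically, where a proper extension counts as larger. But there are only finitely many such tuples. ∎

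A *plan* is a list of clauses $\pi_i=\mathsf{accel}(\sigma_i)$ for $1\le i\le t$. Each $\sigma_i$ is either an original clause, or a sequence of length at least 2 over $\Phi\cup\{\pi_1,\dots,\pi_{i-1}\}$. A sequence is *reducible* if it is some $\sigma_i$, or if it has length at least 2 and is contained, as a relation, in one of its own elements.

**Lemma 10 (Plans).** *Suppose that there is a bound on the length of those satisfiable sequences over $\Phi\cup\{\pi_1,\dots,\pi_t\}$ that start with a fact and have no reducible infix. Then some derivation for $\Phi$ ends in $\mathsf{sat}$ or $\mathsf{unsat}$ and learns at most $t$ clauses.*

*Proof.* Always take the first of the following actions that is possible.

1. Use Refute.
2. If the trace has a reducible suffix, use Accelerate if that suffix is $\sigma_i$ and $\pi_i$ has not been learned, and use Covered otherwise.
3. Use Step, with a fact if the trace is empty. Do not use an original clause $\sigma_i$ once $\pi_i$ has been learned.
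4. Use Backtrack or Prove.

Covered is applicable in action 2, since by action 3 it is only requested for suffixes of length at least 2. If an original clause $\sigma_i$ is active, then so is $\pi_i$. Hence action 4 is applicable whenever the others are not.

Step was applied to each proper prefix of the current trace at some point. So these prefixes have no reducible infix, and Lemma 9 applies. ∎

**Lemma 11 (Counting).** *Fix names for $k$ original clauses. Over all choices of their constraints, the final traces of derivations of length at most $t$ have at most $(2t+k+2)^t$ different languages.*

*Proof.* Name the learned clauses by the order in which they are learned. Each step appends one of at most $k+t$ clauses, accelerates one of at most $t$ suffixes, pops, or stops. These choices determine the language of the final trace. ∎

**Lemma 12 (Nested Loops).** *A plus-language contains at most $(\gamma+2)^m$ of the $4^m$ words in $\{ab,\ xab,\ ayb,\ xayb\}^m$.*

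*Proof.* Call a word *admissible* if all its infixes of length 2 are among $xa,ab,ay,yb,ba,bx$. Admissible words are walks in the graph with edges $a:0\to1$ and $b:1\to0$, a loop $x$ at $0$, and a loop $y$ at $1$. Two *loop letters* from $\{x,y\}$ are never adjacent in such a word.

Give the weight $1$ to $x$ and $y$, and the weight $1/\sqrt{\gamma+2}<1/\gamma$ to $a$ and $b$. Let $M(L)$ be the total weight of the admissible words in $L$. Then (1) still holds, as infixes of admissible words are admissible. Each word in the statement is admissible and has weight $(\gamma+2)^{-m}$. So it suffices to show $M(L)\le1$.

We may assume that $L$ has an admissible word, and hence so does each subexpression. Replace $K^+$ by $K$ whenever the last letter of $K$, followed by its first letter, is inadmissible. This preserves the admissible words of $L$.

Now cyclically consecutive items of each body meet in admissible pairs. So the admissible words of plus-items are closed walks. It follows that each body has an even number of items from $\{a,b\}$.

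Call a plus-item *bare* if it neither starts nor ends with a loop letter. We show by induction that *each plus-item has mass at most $1/\gamma$, and at most $1/\gamma^2$ if it is bare*. Let its body have $j$ items other than loop letters. Then $j\ge1$.

- If $j=1$, the body consists of one plus-item and one loop letter. They are cyclically adjacent on both sides, so the inner plus-item is bare. The outer one is not bare, and its mass is at most $1/(\gamma^2-1)=1/\gamma$.
- If $j=2$ and both items are letters, the mass is at most $1/(\gamma+1)=1/\gamma^2$.
- If $j=2$ and both are plus-items, the mass is at most $1/(\gamma^2-1)=1/\gamma$. If the outer item is bare, then so is one of the inner ones, as loop letters are not adjacent. Then the mass is at most $1/(\gamma^3-1)=1/(2\gamma)<1/\gamma^2$.
- If $j\ge3$, the mass is at most $1/(\gamma^3-1)<1/\gamma^2$.

So all items have mass at most 1, and $M(L)\le1$. ∎

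## B Missing Proofs

### B.1 Proof of Theorem 3

Let $t_1=\lambda-1$ and $t_{j+1}=t_j^2-1$. If $\lambda=\lambda_d$, then $t_j=\lambda_{d+1-j}-1$ for $1\le j\le d$.

*Upper bound.* Let $\lambda_d<\lambda<\gamma^2$. Then $\lambda_{d+1-j}-1<t_j<\gamma$ for $j\le d$. Hence $t_1>\dots>t_d>0$, and $t_j>1$ for $j<d$.

We show that items of depth at most $j$ have mass at most $1/t_j$. For $j=1$, letters and words have mass at most $1/\lambda$, so this follows from (1). For $j>1$, an item of depth $j$ has a body with at least two items of depth at most $j-1$. This body has mass at most $1/t_{j-1}^2$, so (1) gives the bound $1/t_j$. Items of smaller depth satisfy it as well, since $t_j<t_{j-1}$.

Thus every plus-language of depth at most $d$ has finite mass at $\lambda$. Now let $\lambda$ tend to $\lambda_d$.

*Good words.* For words $u,v$ of length $2^j$, write $u\triangleright v$ if, for all $0\le i\le j$, the suffix of $u$ of length $2^i$ differs from the prefix of $v$ of length $2^i$. Call $u$ and $v$ *compatible* if $u\triangleright v$ and $v\triangleright u$.

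Each letter $e$ is *good*, and we let $E(e)=e^+$. If $u$ and $v$ are good and compatible, then $uv$ is *good*, and we let $E(uv)=(E(u)E(v))^+$.

There are good words over $\{a,b,c\}$ of every length $2^j$. For lengths 1 and 2, take $a$ and $ab$. For length 4, inspection shows that the words in

$$P=\{abac,\ acbc\},\qquad Q=\{abcb,\ babc\}$$

are good, and that each word of $P$ is compatible with each word of $Q$. Given any such sets $P,Q$, the four words in $PQ$ are good. They are also pairwise compatible, since $v\triangleright u'$ and $uv\ne u'v'$ imply $uv\triangleright u'v'$. Splitting them into two pairs yields sets $P,Q$ for twice the length.

*Unique parsing.* We claim that, for each $j$, a word has at most one factorization $w_1\cdots w_m$ with labels $u_1\triangleright\dots\triangleright u_m$, where the $u_i$ are good words of length $2^j$ and $w_i\in E(u_i)$.

For $j=0$, the $w_i$ are the maximal runs of equal letters. For $j>0$, split each $u_i$ into halves $v_iv_i'$. Refine $w_i$ into factors labeled $v_i,v_i',\dots,v_i,v_i'$. Consecutive labels are again related by $\triangleright$, so the refined factorization and its labels are unique. After grouping these labels into consecutive pairs, the $w_i$ correspond to the maximal runs of equal pairs, since $u_i\neq u_{i+1}$. This proves the claim.

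*Lower bound.* The case $d=1$ is attained by $a^+$, so let $d\ge2$ and $\lambda=\lambda_d$. By the claim, (1) is exact for all $E(u)$. So $M(E(u))=1/t_j$ if $|u|=2^{j-1}$ and $j<d$. As $t_{d-1}=1$, we get $M(E(u))=\infty$ for $|u|=2^{d-1}$. Hence this language has growth $\lambda_d$.

To learn $E(u)$ on $\Phi_{-1}$, use Step with the fact and then with the letters of $u$. Accelerate each body as soon as it is complete. All these traces are satisfiable. A letter $e$ can only be blocked by the clause $\pi$ that was just learned. As different words lead from $\mathsf F(0)$ to different atoms, this requires $e\in\mathcal L(\pi)$ and hence $\mathcal L(\pi)=e^+$. But adjacent letters of a good word differ. ∎

### B.2 Proof of Lemma 4

Let $\top=\alpha_0,\alpha_1,\dots,\alpha_n$ be such that consecutive elements are related by original facts or rules. Call a state of the derivation *closing* if Backtrack or Prove is applied to it.

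We construct closing states $s_0,s_1,\dots$, each earlier than its predecessor, and indices $0=i_0<i_1<\cdots$. The trace of $s_k$ will be $\varphi_1\cdots\varphi_k$, where for all $k\ge1$:

> $(\ast_k)$ The clause $\varphi_k$ relates $\alpha_{i_{k-1}}$ to $\alpha_{i_k}$, and no clause of $s_{k-1}$ relates $\alpha_{i_{k-1}}$ to any $\alpha_j$ with $j>i_k$.

We are done once $i_k=n$. Since $\Pi$ only grows, every clause of a state is also a clause of all later states.

Let $s_0$ be the last state. Suppose that $s_k$ has been constructed and $i_k<n$. Choose the largest $j>i_k$ such that a clause of $s_k$ relates $\alpha_{i_k}$ to $\alpha_j$. Among these clauses, choose a $\sqsubseteq$-maximal one $\varphi$.

The sequence $\varphi_1\cdots\varphi_k\varphi$ is satisfiable and $s_k$ is closing, so $\varphi$ is blocked. By maximality, we may assume $\varphi\in B_k$.

If $\varphi$ was put into $B_k$ by Accelerate, then $\varphi=\varphi_k$, and this clause is transitive. So it relates $\alpha_{i_{k-1}}$ to $\alpha_j$, contradicting $(\ast_k)$. Hence $\varphi$ was popped in an earlier state $s$ with the trace $\varphi_1\cdots\varphi_k\varphi$. Put $\varphi_{k+1}=\varphi$ and $i_{k+1}=j$. Then $(\ast_{k+1})$ holds.

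Suppose that this pop was a Covered step, for the suffix $\varphi_h\cdots\varphi_{k+1}$ and a clause $\pi$ of $s$. If $h=k+1$, then $\varphi\sqsubset\pi$, contradicting the choice of $\varphi$. If $h\le k$, then $\pi$ relates $\alpha_{i_{h-1}}$ to $\alpha_j$, contradicting $(\ast_h)$. So $s$ is closing, and we put $s_{k+1}=s$. ∎

### B.3 Proof of Theorem 5

*Part 1.* Let $L$ be the union of the languages of the finitely many traces in the derivation. By Theorem 3, $L$ has growth at most $\lambda_d$. By Lemma 4, each atom derived by $n$ original clauses is derived by a word of $L$. This word has length $n$, as $\Phi$ is graded. It derives only one atom, as $\Phi$ is deterministic. So $r_n$ is at most the number of words of length $n$ in $L$.

*Part 2.* We may assume $\lambda>2$. For $m\ge1$, take the fact $\top\Rightarrow\mathsf F(0,-1)$, the query $\mathsf F(-1,P)\Rightarrow\bot$, and the following rules, where $\psi$ is $P\le P'\le P+1\land 1\le P'\le m$:

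$$\begin{aligned}
a:&\quad \mathsf F(X,P)\Rightarrow\mathsf F(3X+1,0)\\
b:&\quad \mathsf F(X,P)\land\psi\land P'=2Z+1\Rightarrow\mathsf F(3X+2,P')\\
c:&\quad \mathsf F(X,P)\land\psi\land P'=2Z\Rightarrow\mathsf F(3X+3,P').
\end{aligned}$$

This problem is satisfiable and deterministic. It is graded, since $X$ encodes the sequence of rules.

Let $y_j=b$ for odd $j$ and $y_j=c$ for even $j$. After the fact, one can execute any concatenation of words from $\bigcup_{j=1}^m a^+y_1^+\cdots y_j^+$, and such concatenations factorize uniquely. This union has mass $\sum_{j=1}^m(\lambda-1)^{-j-1}$, which tends to $1/((\lambda-1)(\lambda-2))>1$. So for large $m$, the problem has growth at least $\lambda$.

Let $\eta_j=\mathsf{accel}(y_j)$. Consider the plan consisting of $\eta_1$, $\eta_2$, $\pi_0=\mathsf{accel}(a)$, and $\pi_j=\mathsf{accel}(\pi_{j-1}\eta_j)$ for $1\le j\le m$. We have $\pi_j\eta_j\sqsubseteq\pi_j$ for $j\ge1$. By induction on $i$, we also have $\pi_j\pi_i\sqsubseteq\pi_i$ for $i\ge j$.

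Take a satisfiable sequence that starts with the fact and has no reducible infix. It contains none of $a,b,c$, and the fact can only be followed by some $\pi_j$. After $\pi_j$, we have $P=j$. So the next clause can only be

- $\eta_j$, if $j\ge1$,
- $\eta_{j+1}$, if $j<m$, or
- some $\pi_i$.

All of these yield reducible infixes, except for $\pi_i$ with $i<j$. So the sequence has length at most $m+2$. By Lemma 10 and soundness, ADCL can derive $\mathsf{sat}$. ∎

### B.4 Proof of Theorem 6

A derivation refutes $\Phi_N$ only if the word for $N$ lies in the language of its final trace, with the fact and the query removed. Let $t=\lfloor n/(8\ln n)\rfloor$. By Lemma 11 and Theorem 2, the probability that $t$ steps suffice is at most

$$(2t+7)^t\,(\gamma^2/3)^n\ \le\ e^{n/8}\,e^{-0.136\,n}\ \le\ e^{-n/100}$$

for large $n$. ∎

### B.5 Proof of Theorem 7

We use directed ear decompositions [12]. A strongly connected multigraph with cyclomatic number $\mu\ge1$ arises from a cycle by adding $\mu-1$ *ears*. An ear is a path, possibly closed, whose endpoints are already present and whose edges and inner vertices are new.

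After adding one ear, we have a path $p$ from a vertex $g$ to a vertex $h$, which is empty if $g=h$, and two non-empty paths $q,r$ from $h$ to $g$. The three paths are internally disjoint.

**Part 1, termination.** In a component with cyclomatic number 2, let $a=qp$ and $b=rp$ be the two cycles, read from $h$. Add

$$A=\mathsf{accel}(a),\qquad B=\mathsf{accel}(b),\qquad C=\mathsf{accel}(AB)$$

to the plan. For cyclomatic number 1, choose any vertex $h$ and only use $A$.

Consider a satisfiable sequence without reducible infixes. Consecutive visits of $h$ are joined by a single clause $A$, $B$, or $C$, as $a$ and $b$ are reducible. The pairs $AA$, $BB$, $CC$, $AC$, $CB$, and $AB$ are reducible too, which leaves $BA$, $BC$, and $CA$. So at most three clauses lie between the first and the last visit of $h$.

Every cycle of the component contains $h$, and no component is entered twice. Hence the sequence has bounded length, and Lemma 10 applies.

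**Part 1, short derivations.** Fix a ground instance of a refutation by original clauses. We follow it using only Step and Accelerate, so all traces are satisfiable. Then a Step can only be blocked directly after Accelerate, and only if its clause is contained in the clause just learned.

In each component, the part between the first and the last visit of $h$ lies in $b^*(a^+b^+)^*a^*$. So it is simulated by a subsequence of $BCA$. Build the required clauses from original ones, which takes $O(v)$ steps if the component has $v$ vertices.

A blocked edge must be a self-loop, and hence all of $a$ or $b$. So this construction can only be obstructed by $a\sqsubseteq B$, $b\sqsubseteq A$, or $a\sqsubseteq C$. In the first two cases, $B$ or $A$ alone simulates the whole part. In the third case, the $A$ after $C$ can be omitted. The rest of the refutation has $O(|V|)$ clauses.

**Part 2, upper bound.** Let $G$ have $k$ edges, and let $\ell=\lceil\frac12\log_k n\rceil$. Cut the rules of a ground refutation into $O(n/\ell)$ blocks of length at most $\ell$. Cut each block further by repeatedly going to the last visit of the current vertex in the block, and then taking one edge. This gives at most $2|V|$ *pieces* per block. Each piece is a closed walk or an edge between distinct vertices.

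Start with the fact, process the pieces from left to right, and end with the query. For an edge, use Step. For a closed walk $w$, use Step with $\mathsf{accel}(w)$ if this clause has been learned. Otherwise, step through $w$ and accelerate it.

If the first Step for a piece is blocked, its clause is contained in the transitive clause at the end of the trace. So the trace already derives the atom that this Step would reach. In this case, drop the corresponding part of the piece, which is the whole piece or an initial self-loop. Then treat the remaining closed walk in the same way.

There are $O(\sqrt n)$ walks of length at most $\ell$, and each is learned at most once. So we need $O(n/\ell+\ell\sqrt n)=O(n/\log n)$ steps.

**Part 2, hard walks.** We claim that there are a vertex $o$, a constant $\theta<1$, and non-empty sets $W_m$ of closed walks at $o$ of length $O(m)$ with the following property: *every plus-language contains at most a fraction $O(\theta^m)$ of $W_m$*, with a constant that does not depend on the language.

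In a component with cyclomatic number at least 3, take $p,q,r$ and the next ear $e$, leading from $u$ to $u'$. Up to exchanging $q$ and $r$, there are seven cases. Here, "inside" refers to inner vertices.

| Case | Position of $u$ and $u'$ | $o$ | Marked edge of $q$ | Marked edge of $r$ |
|---|---|---|---|---|
| 1 | both on $p$, $u'$ not after $u$ | $u$ | any | any |
| 2 | $u$ inside $q$, $u'$ on $p$ | $h$ | last | any |
| 3 | $u$ on $p$, $u'$ inside $q$ | $g$ | first | any |
| 4 | $u$ inside $q$, $u'$ inside $r$ | $h$ | last | first |
| 5 | both inside $q$, $u$ before $u'$ | $h$ | between $u$ and $u'$ | any |
| 6 | both on $p$, $u$ before $u'$ | $g$ | any | any |
| 7 | both inside $q$, $u'$ not after $u$ | $h$ | see below | see below |

In cases 1–6, let $x$ be an edge of $e$, and let $y$ and $z$ be the marked edges of $q$ and $r$. Project walks by erasing all other edges. In cases 1–5, there are cycles through $o$ with the projections $x$, $y$, and $z$. In case 6, the ear bypasses a part of $p$. So in all six cases, there are closed walks at $o$ with the projections $y$, $z$, $xy$, and $xz$.

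Let $W_m$ contain one concatenation of these walks for each word of length $m$ in $\{y,z,xy,xz\}^*$. Then $|W_m|=2|W_{m-1}|+2|W_{m-2}|$, so $|W_m|=\Theta((1+\sqrt3)^m)$. By Theorem 2, applied to its projection, a plus-language contains fewer than $\gamma^{2m}$ of these walks. The claim follows, as $\gamma^2<1+\sqrt3$.

In case 7, let $a$ and $b$ be the first and the last edge of $q$, let $x$ be an edge of $r$, and let $y$ be an edge of $e$. Starting from $h$, optionally traverse $rp$. Then follow $qp$, optionally traversing the cycle through $e$ on reaching $u$. These four closed walks project to $ab$, $xab$, $ayb$, and $xayb$. Let $W_m$ consist of all concatenations of $m$ of them. The claim follows from Lemma 12, as $\gamma+2<4$.

**Part 2, lower bounds.** Number the edges $1,\dots,k$. If edge $i$ leads from $\mathsf F$ to $\mathsf F'$, interpret it as $\mathsf F(X)\Rightarrow\mathsf F'(kX+i)$. Add the fact $\top\Rightarrow o(0)$. Then different closed walks $w$ at $o$ derive different atoms $o(N_w)$, where $N_w\ge0$.

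With the query $o(-1)\Rightarrow\bot$, the problem is satisfiable. If ADCL derived $\mathsf{sat}$, then by Lemma 4, a fixed finite set of plus-languages would cover every $W_m$. This contradicts the claim.

Now use the queries $o(N_w)\Rightarrow\bot$ for $w\in W_m$, one at a time. Choose $m=\Theta(n)$ such that all their refutations have at most $n$ clauses. If each of these problems has a derivation of $\mathsf{unsat}$ of length at most $t$, then Lemma 11 gives $(2t+k+4)^t\cdot O(\theta^m)\ge1$. Hence $t=\Omega(n/\log n)$. ∎

### B.6 Proof of Theorem 8

*Shape of traces.* Suppose that Covered is not applicable, and that $\sigma$ is a recursive suffix with $\mathsf{accel}(\sigma)\sqsubseteq\pi$ for some $\pi\in\Pi$. As $\sigma\sqsubseteq\mathsf{accel}(\sigma)$, it follows that $|\sigma|=1$ and that $\sigma$ is equivalent to $\mathsf{accel}(\sigma)$. So $\sigma$ is a single transitive clause.

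This observation applies to all recursive suffixes when Step is used. When Accelerate is used, it applies to all recursive suffixes that are shorter than the accelerated one.

Step was applied to each proper prefix of the trace. So without its last element, the trace follows a simple path, with at most one transitive recursive clause at each vertex. In particular, its length is bounded. Moreover, an accelerated suffix has one of two forms:

1. a simple cycle of $G$, possibly a self-loop, with at most one transitive recursive clause at each intermediate vertex, or
2. two transitive recursive clauses at the same vertex.

By Lemma 9, it remains to show that only finitely many clauses are learned in each component.

*Reduction to two letters.* Let $o$ be the entry of the component. A cycle that is accelerated at a vertex $u\neq o$ avoids $o$, and $u$ is its first vertex on the trace.

If all cycles of the component contain $o$, then clauses are only learned at $o$. Otherwise, in the notation of B.5, we may assume that $o$ is inside $q$. The only cycle avoiding $o$ is then $pr$, and it is first reached at $g$. By induction, every transitive recursive clause at a vertex other than $o$ is located at $g$ and equivalent to $\mathsf{accel}(pr)$. So at most one such clause is learned.

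In both cases, the first form yields at most two relations $A,B$ at $o$. They come from the cycles through $o$, or from the single cycle through $o$ with and without $\mathsf{accel}(pr)$. A transitive original self-loop at $o$ is also equivalent to one of them.

Thus each transitive recursive clause at $o$ is described by a language over two letters $a,b$, interpreted as $A,B$. This language is $a^+$, $b^+$, or a *compound* language $(KL)^+$, where $K$ and $L$ describe earlier clauses. As learned clauses are non-redundant, at most two of them have the first form. For the same reason, no compound language is contained in the language of an earlier clause.

*Saturation.* Let $S$ be the substitution that replaces each letter $e$ by any word over $\{a,b\}$ that starts and ends with $e$, including $e$ itself. Then $S(S(L))=S(L)$. Call $L$ *saturated* if $S(L)=L$. Saturated languages are closed under concatenation and Kleene plus.

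We show by induction that each compound language $(KL)^+$ is saturated. This is clear if $K$ and $L$ are both compound. Otherwise, up to reversal and renaming, we have $K=a^+$.

- If $L$ started with $a$, then $(KL)^+\subseteq L$, which is excluded.
- If $L=b^+$, then $(KL)^+$ consists of all words that start with $a$ and end with $b$. This language is saturated.
- If $L$ is compound and starts with $b$, then each word of $S(KL)$ has the form $a^izw$ with $i\ge1$ and $w\in L$, where $z$ is empty or starts with $b$. Then $zw\in S(w)\subseteq L$. So $KL$ is saturated, and hence so is $(KL)^+$.

Next, let $\rho$ be the word obtained from the expression for a language $L$ by deleting all pluses. Then $L\subseteq S(\rho)$. This follows by induction on the expression, since $ww\in S(w)$ for every non-empty word $w$.

*Finiteness.* Suppose that infinitely many compound languages $L_1,L_2,\dots$ are learned, with the words $\rho_1,\rho_2,\dots$. By Higman's lemma [13], each infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one. Apply it to the lists of infixes of length 2 of infinitely many $\rho_i$ that agree in their first and their last letter.

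We obtain $i<j$ such that the consecutive letter pairs of $\rho_i$ occur in $\rho_j$ at increasing positions. Cutting $\rho_j$ in the middle of each of these pairs shows $\rho_j\in S(\rho_i)$. Therefore

$$L_j\subseteq S(\rho_j)\subseteq S(\rho_i)\subseteq L_i,$$

which is a contradiction. ∎
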